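\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\da}{{\downarrow}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Cl}{\mathit{Cl}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\op}[1]{\mathit{#1}}

\title{Active Attackers Beyond Subterm Convergent Theories:\\
Bounded-Session Reachability for Peeling Rewrite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In subterm convergent theories, secrecy against an active attacker is decidable when the number of protocol sessions is bounded. We extend this result to a class that we call peeling systems. These are convergent, optimally reducing rewrite systems in which every non-subterm rule builds a single symbol over distinct variables. At most one of those variables may come from deep inside an argument, subject to three syntactic conditions on the pattern around it. The class covers all subterm convergent theories. It also covers blind signatures, the prefix property, malleable encryption and trap-door commitments, separately and together.

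We prove that bounded-session reachability, with equality and disequality tests, is decidable for peeling systems. It is in PSPACE for each fixed system and PSPACE-complete for one system with three rules and private symbols. Attacks cannot be polynomially bounded in size. We show instead that their term graphs can be chosen of polynomial pathwidth. Each of five relaxations of the definition makes reachability undecidable. Finally, trace equivalence of finite processes with else branches is undecidable for the same three-rule system.
\end{abstract}

\noindent\textbf{Keywords:} Term Rewriting, Security Protocols, Deducibility Constraints, Pathwidth.

\section{Introduction}

This paper defines a class of term rewrite systems, the peeling systems, and shows that it carries the decidability of bounded-session secrecy past the subterm convergent theories.

In the symbolic analysis of protocols, the cryptographic primitives are described by a term rewrite system (TRS). The best understood case is that of subterm convergent systems. For these, deduction and static equivalence are decidable~\cite{AC06}, and so is security against an active attacker for a bounded number of sessions~\cite{Bau05}. Several standard primitives fall outside this case. Blind signatures, for instance, need the rule
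\[ \op{unblind}(\op{sign}(\op{blind}(x,y),z),y)\to \op{sign}(x,z). \]
Bunch, Dwyer Satterfield, Erbatur, Marshall and Ringeissen~\cite{BDEMR26} asked for a syntactic class that accounts for such examples at once, and proposed the graph-embedded and the contracting systems. They also asked how far one can go before reaching undecidability, and whether further notions from graph theory can help in protocol analysis.

Their work, like the later work of Damanik and Tiu~\cite{DT26}, concerns a passive attacker who examines a given list of messages. To verify a protocol one must also let the attacker choose the messages that the participants receive. Beyond subterm convergent theories, this active problem has been solved for the prefix property~\cite{CKRT05}, for blind signatures~\cite{BC06,BCD14}, and under certain conditions on the attacker's inference rules or their saturation~\cite{BC06,CK09}. It can be undecidable when the passive problem is decidable~\cite{CK09}. Among the tools for bounded sessions and user-defined primitives, DeepSec~\cite{CKR24} is restricted to subterm convergent systems, and termination of Akiss~\cite{CCCK16} is guaranteed for such systems.

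We take up the questions of~\cite{BDEMR26} for the active attacker. Some symbols, such as $\op{sign}$, are declared to be \emph{envelope symbols}, and their first argument is the \emph{payload}. A peeling system is a convergent and optimally reducing TRS with three kinds of rules. It may have arbitrary subterm rules, rules that recombine arguments lying at the surface of known messages, and rules that remove a linear pattern from one payload (Definition~\ref{def:peeling}). Our results are as follows.
\begin{itemize}
\item Reachability for a bounded number of sessions, with equality and disequality tests and with private symbols, is decidable for peeling systems. For each fixed peeling system it is in PSPACE (Theorem~\ref{thm:main}). This covers all subterm convergent theories, and the theories of blind signatures, prefix, malleable encryption and trap-door commitment listed in~\cite{BDEMR26}. It does not cover their theory of addition.
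\item For a fixed peeling system with three rules and private symbols, the problem is PSPACE-complete (Theorem~\ref{thm:hard}).
\item Each of five relaxations of the definition gives an undecidable problem (Theorem~\ref{thm:undec}). Reachability is also undecidable for strictly contracting convergent systems (Theorem~\ref{thm:contracting}).
\item For the three-rule system, trace equivalence of finite processes with else branches is undecidable (Theorem~\ref{thm:equiv}). So the main theorem does not extend to that equivalence.
\end{itemize}

The classical proof for bounded sessions shows that a smallest attack has polynomially many subterms~\cite{RT03}. That is false for peeling systems. What remains true is that some attack has a term graph of polynomial \emph{pathwidth}. It consists of a small core and a small number of possibly long paths. Such a graph can be guessed and checked one vertex at a time.

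\paragraph*{Paper Outline.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:peeling} defines peeling systems and gives examples. Section~\ref{sec:undec} contains the undecidable relaxations, and Section~\ref{sec:dec} the decision procedure and the lower bound. Section~\ref{sec:rel} treats contracting systems, trace equivalence and earlier methods. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Our notation for terms and rewriting follows~\cite{BN98}. The signature $\Sigma$ is finite, and each of its symbols is \emph{public} or \emph{private}. Terms may also contain \emph{names}, taken from an infinite set of constants outside $\Sigma$. Names do not occur in rewrite rules. The \emph{arguments} of $f(t_1,\dots,t_m)$ are $t_1,\dots,t_m$. Variables and constants have depth $0$. For a word $w=a_1\cdots a_k$ of unary symbols, $w(t)$ denotes $a_1(\cdots a_k(t)\cdots)$.

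\paragraph*{Rewrite Relations.}
The \emph{premises} of a rule $l\to r$ are the arguments of $l$. The rule is \emph{public} if the root of $l$ is public. A \emph{constructor} is a symbol that is not the root of any left-hand side. In a convergent TRS $R$, the normal form of $t$ is written $t\da$.

A TRS is \emph{optimally reducing}~\cite{NPS97} if, for every rule $l\to r$ and substitution $\theta$, the term $r\theta$ is irreducible whenever all arguments of $l\theta$ are. In such a system, a term with irreducible arguments is either irreducible or reaches its normal form in one step at the root. For convergent systems this is a standard sufficient condition for the finite variant property~\cite{CD05}.

\paragraph*{Notions of Knowledge.}
Let $\tilde n$ be a finite set of \emph{restricted} names and $T$ a set of ground terms. A ground term $t$ is \emph{deducible} from $T$, written $T\vdash t$, if it is equal modulo $R$ to a term built from members of $T$ and unrestricted names by applying public symbols. Such a construction is a \emph{recipe}.

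\begin{defi}[Reachability]\label{def:reach}
A \emph{constraint system} $\C$ consists of
\begin{itemize}
\item a finite set $\tilde n$ of restricted names, and variables $X_1,\dots,X_n$;
\item finite sets of terms $T_1\subseteq\dots\subseteq T_n$ with $\Var(T_i)\subseteq\{X_1,\dots,X_{i-1}\}$;
\item a finite set $\Phi$ of equations and disequations between terms over $X_1,\dots,X_n$.
\end{itemize}
A \emph{solution} is a ground substitution $\sigma$ that satisfies $\Phi$ modulo $R$ and has $T_i\sigma\vdash X_i\sigma$ for all $i$. The \emph{reachability problem} asks whether $\C$ has a solution.
\end{defi}

We write $st(\C)$ for the set of subterms occurring in $\C$, including $X_1,\dots,X_n$, and $|\C|$ for its cardinality.

This is the usual model of a bounded number of sessions~\cite{Bau05,CK09}. The variable $X_i$ is the $i$-th input, $T_i$ holds the earlier outputs, and $\Phi$ records the branches taken. To search for an attack on the secrecy of $t$, one guesses an interleaving and the branches, and adds a last input $X_n$ with the equation $X_n=t$.

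\paragraph*{Some Graph Theory.}
Let $S$ be a finite set of ground terms closed under subterms. Its \emph{term graph} has vertex set $S$ and an edge from each term to each of its arguments.

\begin{defi}[Width]
A \emph{listing} of $S$ is an enumeration without repetition in which each term comes after its arguments. Let $A\subseteq S$. At a given point of a listing, a term already listed is \emph{live} if it belongs to $A$ or is an argument of a term not yet listed. The pair $(S,A)$ has \emph{width at most $\omega$} if some listing never has more than $\omega$ live terms.
\end{defi}

In this case $|A|\le\omega$, and the term graph has pathwidth at most $\omega$: the bags consist of the live terms together with the next term.

\section{Peeling Systems}\label{sec:peeling}

Fix a set $\Env\subseteq\Sigma$ of non-constant \emph{envelope symbols}. A term whose root is in $\Env$ is an \emph{envelope}, and its first argument is its \emph{payload}. The other arguments of an envelope are called \emph{slots}, and so are all arguments of a term that is not an envelope.

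\begin{defi}[Surface Variable]
A variable of a rule $l\to r$ is a \emph{surface variable} if each of its occurrences in $l$ is a premise or a slot of a premise.
\end{defi}

\begin{defi}[Peeling TRS]\label{def:peeling}
A finite, convergent and optimally reducing TRS is \emph{peeling} if, for some choice of $\Env$, every rule $l\to r$ is of one of the following kinds.
\begin{itemize}
\item[(S)] \emph{Subterm rule:} $r$ is a strict subterm of $l$ or a ground term.
\item[(T)] \emph{Transfer rule:} $r=g(y_1,\dots,y_m)$, where the $y_j$ are distinct surface variables.
\item[(P)] \emph{Peeling rule:} $r=g(x,y_2,\dots,y_m)$, where $g\in\Env$ and the $y_j$ are distinct surface variables. One premise, called \emph{principal}, is an envelope whose payload $s$ contains the variable $x$, and
\begin{itemize}
\item[(P1)] $s$ is linear;
\item[(P2)] every occurrence in $l$ of a variable of $s$, outside this payload, is a premise;
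\item[(P3)] no envelope symbol occurs in $s$.
\end{itemize}
\end{itemize}
\end{defi}

We assume that one kind has been fixed for each rule. The letter $s$ always denotes the payload of the principal premise of the rule under discussion.

\begin{rem}
The case $s=x$ is allowed, and a peeling rule may change the envelope symbol and the slots. Apart from the stated conditions, left-hand sides may have any depth and may be non-linear. Optimal reduction is automatic when ground right-hand sides are irreducible and the symbol $g$ in (T) and (P) is a constructor. In particular, every subterm convergent TRS is peeling once its ground right-hand sides are normalized.
\end{rem}

The next two examples recall theories from~\cite{CDK12,BDEMR26}. We take $\Env=\{\op{sign},\op{enc}\}$.

\begin{exa}[Blind Signatures, Prefix, Malleable Encryption]\label{ex:three}
Besides subterm rules for projection, decryption, unblinding and signature checking, these theories have the rules
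\begin{align*}
\op{unblind}(\op{sign}(\op{blind}(x,y),z),y)&\to\op{sign}(x,z),\\
\op{prefix}(\op{enc}(\langle x,y\rangle,z))&\to\op{enc}(x,z),\\
\op{mal}(\op{enc}(x,y),z)&\to\op{enc}(z,y).
\end{align*}
The first two are peeling rules, with $s=\op{blind}(x,y)$ and $s=\langle x,y\rangle$. The third is a transfer rule.
\end{exa}

\begin{exa}[Trap-door Commitment]\label{ex:td}
This theory has two subterm rules and two transfer rules:
\begin{align*}
\op{open}(\op{td}(x,y,z),y)&\to x, &
\op{td}(x_2,f(x_1,y,z,x_2),z)&\to\op{td}(x_1,y,z),\\
\op{open}(\op{td}(x_1,y,z),f(x_1,y,z,x_2))&\to x_2, &
f(x_2,f(x_1,y,z,x_2),z,x_3)&\to f(x_1,y,z,x_3).
\end{align*}
The result of either transfer rule is a redex only if $y$ has the form $f(x_0,y_0,z,x_1)$. In that case the premise $f(x_1,y,z,x_2)$ is a redex too. So the system is optimally reducing.
\end{exa}

The union of these four theories is also peeling. All its steps decrease size, and its only critical pairs are those of the convergent system of Example~\ref{ex:td}. One can add further peeling rules, such as the key switching rule $\op{rekey}(\op{enc}(x,y),\op{rk}(y,z))\to\op{enc}(x,z)$ or the redaction rule $\op{redact}(\op{sign}(\langle y,x\rangle,z))\to\op{sign}(x,z)$.

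\begin{exa}[Automata]\label{ex:aut}
Let $a$ and $b$ (unary), $0$ (constant) and $\op{step}$ be public. Let $g,t_a,t_b,t_\varepsilon$ be private, with $\Env=\{g\}$. The system $R_{\op{aut}}$ has the three peeling rules
\[ \op{step}(g(w(x),y),\,t_w(y,z))\to g(x,z)\qquad (w\in\{a,b,\varepsilon\}), \]
where $\varepsilon$ is the empty word. It decreases size and has no critical pairs, and $g$ is a constructor. Hence it is peeling.
\end{exa}

\section{Undecidable Reachability Problems}\label{sec:undec}

We first show what the conditions of Definition~\ref{def:peeling} are for. Cases (a) and (c) below use familiar encodings of the Post Correspondence Problem (PCP); compare~\cite{AC06,CK09,BDEMR26}. The other cases simulate (c) by less direct means.

\begin{thm}\label{thm:undec}
Suppose Definition~\ref{def:peeling} is changed in any one of the following ways:
\begin{itemize}
\item[(a)] in (T), $r$ may be any linear term over surface variables;
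\item[(b)] in (T), the variables need not be distinct;
\item[(c)] in (P), $y_2$ need not be a surface variable;
\item[(d)] condition (P1) is dropped;
\item[(e)] condition (P2) is dropped.
\end{itemize}
Then reachability, with the TRS as part of the input and private symbols allowed, is undecidable, even without disequations.
\end{thm}

\begin{proof}
Take a PCP instance $(\alpha_i,\beta_i)_i$ of non-empty words over $\{a,b\}$, and let $\alpha,\beta$ be the corresponding morphisms. The symbols $g,h,h_1,h_2$ are private and all others are public. In each system below, the root of each left-hand side occurs nowhere else in the rules. The system is therefore terminating, free of critical pairs and optimally reducing. A deducible normal form with a private root is either given to the attacker or produced by a rule.

Let $Z$ be $a(X_1)$ or $b(X_1)$, and let $T_1=\emptyset$. We give constraints that are solvable iff $Z$ can take a value $\alpha(u)(0)=\beta(u)(0)$ for some $u$. Trying both choices of $Z$ then decides the PCP instance.

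\smallskip\noindent
(a) Take $\Env=\emptyset$ and the rules $\op{next}_i(h(y_1,y_2))\to h(\alpha_i(y_1),\beta_i(y_2))$. From $T_2=\{h(0,0)\}$, the deducible $h$-terms are the terms $h(\alpha(u)(0),\beta(u)(0))$. Require $X_2=h(Z,Z)$.

\smallskip\noindent
(c) Take $\Env=\{h\}$ and the rules $\op{next}_i(h(\alpha_i(x),\beta_i(y)))\to h(x,y)$. From $T_2=\{h(Z,Z)\}$, the term $h(p,q)$ is deducible iff $Z=\alpha(u)(p)=\beta(u)(q)$ for some $u$. Require $X_2=h(0,0)$.

\smallskip\noindent
(b) Take $\Env=\emptyset$, the constraints of (c), and the rules
\[ \op{dup}(y)\to g(y,y),\qquad
\op{next}_i(h(\alpha_i(x_1),\beta_i(x_2)),g(x_1,y_1),g(x_2,y_2))\to h(y_1,y_2). \]
The deducible $g$-terms are the terms $g(t,t)$ with $t$ deducible. So the second rule can only act as the rule of (c), and it can always do so on terms over $a,b,0$.

\smallskip
For the last two cases, read $c(x,p,q)$ as a list with first item $(p,q)$ and tail $x$. Let $T_2=\emptyset$. Let $\Lambda_0$ be the value of $c(X_2,Z,Z)$, and write $\Lambda_j=c(\Lambda_{j+1},p_j,q_j)$ as long as $\Lambda_j$ has root $c$. Call $j$ \emph{correct} if $p_j=\alpha_i(p_{j+1})$ and $q_j=\beta_i(q_{j+1})$ for some $i$. The attacker can build any list over $a,b,0$. So it suffices to express that $\Lambda_m=c(0,0,0)$ for some $m$ and that every $j<m$ is correct.

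\smallskip\noindent
(d) Take $\Env=\{g\}$ and the rules
\[ \op{next}_i(g(c(c(x,y_1,y_2),\alpha_i(y_1),\beta_i(y_2))))\to g(x). \]
They lead from $g(\Lambda_j)$ to $g(\Lambda_{j+2})$ exactly when $j$ is correct. Let $T_3=T_4=\{g(c(X_2,Z,Z)),g(X_2)\}$, and require $X_3=g(c(0,0,0))$ and $X_4=g(0)$. These goals must be $g(\Lambda_m)$ and $g(\Lambda_{m+1})$ for some $m$. One is reached from $g(\Lambda_0)$ and the other from $g(\Lambda_1)$. Together the two derivations check exactly the indices $j<m$.

\smallskip\noindent
(e) Take $\Env=\{g,h_1,h_2\}$ and the rules
\begin{align*}
\op{mark}_k(g(c(c(x,y_1,y_2),z_1,z_2)))&\to h_k(y_k)\qquad(k=1,2),\\
\op{next}_i(g(c(x,\alpha_i(y_1),\beta_i(y_2))),h_1(y_1),h_2(y_2))&\to g(x).
\end{align*}
Let $T_3=\{g(c(X_2,Z,Z))\}$ and require $X_3=g(c(0,0,0))$. If $j$ is correct, then $g(\Lambda_{j+1})$ is deducible from $g(\Lambda_j)$.

Conversely, consider the step that first produces $g(\Lambda_{j+1})$, and assume inductively that $0,\dots,j-1$ are correct. The only $h_1$-terms produced so far are among $h_1(p_1),\dots,h_1(p_{j+1})$. The step uses one of them, $h_1(p)$, with $p_j=\alpha_i(p)$. The terms $p_0,\dots,p_j,p$ strictly decrease in size, so $p=p_{j+1}$. The same argument applies to $h_2$, with the same $i$. Hence $j$ is correct.
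\end{proof}

\section{Decidable Reachability Problems}\label{sec:dec}

In this section $R$ is a peeling TRS, and $D\ge1$ bounds the depth of both sides of its rules. The words \emph{polynomial} and \emph{constant} refer to a fixed $R$. All such bounds are computable from $R$ and $|\C|$.

An attacker can submit a message blinded any number of times, and then unblind the resulting signature as often. We therefore do not try to bound the number of rule applications. We bound the number of \emph{sequences} of peeling steps that an attack depends on.

\subsection{Certificates}

Let $*$ be a new constant, to be read as ``any deducible term''.

\begin{defi}[Templates]
A \emph{template} is $*$, a ground term, or an expression $g(a_1,\dots,a_m)$ in which each $a_j$ is $*$ or a ground term. Ground terms never contain $*$.

For a set $L$ of templates, $\Cl(L)$ is the least set that contains $L$, $*$, the unrestricted names and $f(*,\dots,*)$ for each public $f$, and is closed under replacing an argument $*$ by a ground member of $\Cl(L)$.
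\end{defi}

An \emph{assignment} $\eta$ for a rule maps its variables to ground terms or to $*$. The value $*$ is allowed only for surface variables of transfer and peeling rules. Under an assignment, the premises and the right-hand side become templates.

\begin{defi}[Run]
An \emph{$L$-run} is a sequence $\pi^0,\dots,\pi^p$ of templates with roots in $\Env$ and ground payloads, such that $\pi^0\in\Cl(L)$ and, for each $j\ge1$, some public peeling rule $l\to r$ and assignment $\eta$ satisfy the following:
\begin{itemize}
\item the principal premise under $\eta$ arises from $\pi^{j-1}$ by replacing zero or more occurrences of $*$ by ground members of $\Cl(L)$;
\item the other premises under $\eta$ belong to $\Cl(L)$;
\item $r\eta=\pi^j$.
\end{itemize}
\end{defi}

\begin{defi}[Certificate]
A \emph{certificate} for $\C$ consists of a normalized ground substitution $\sigma$ satisfying $\Phi$ and a list of templates $\pi_1,\dots,\pi_M$, called \emph{entries}, with non-decreasing \emph{levels} in $\{1,\dots,n\}$. Each $X_i\sigma$ must be an entry of level at most $i$. With $L_k=\{\pi_1,\dots,\pi_k\}$, each entry $\pi_k$ must be one of the following:
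\begin{itemize}
\item[(C1)] $(t\sigma)\da$ for some $t\in T_i$, where $i$ is the level of $\pi_k$;
\item[(C2)] a member of $\Cl(L_{k-1})$;
\item[(C3)] $r\eta$, for a public rule $l\to r$ whose premises under the assignment $\eta$ lie in $\Cl(L_{k-1})$;
\item[(C4)] the last template of an $L_{k-1}$-run.
\end{itemize}
\end{defi}

\begin{lem}\label{lem:sound}
The substitution of a certificate is a solution.
\end{lem}

\begin{proof}
Fix $i$, and let $\Delta$ be the set of terms deducible from $T_i\sigma$. Call a template \emph{valid} if replacing its occurrences of $*$ independently by members of $\Delta$ always gives a member of $\Delta$. If all members of $L$ are valid, so are all members of $\Cl(L)$.

Suppose that the premises of a public rule $l\to r$ are valid under $\eta$. The occurrences of $*$ in $r\eta$ come from distinct variables. So any replacement of them by members of $\Delta$ has the form $r\theta$, where $\theta$ is obtained from $\eta$ by changing each value $*$ to a member of $\Delta$. The arguments of $l\theta$ are in $\Delta$, and hence so is $r\theta=_R l\theta$. Thus $r\eta$ is valid.

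It follows that all templates of an $L$-run are valid when the members of $L$ are. By induction, all entries of level at most $i$ are valid. In particular $X_i\sigma\in\Delta$.
\end{proof}

Given a set $A$ of ground terms, called \emph{anchors}, a template is \emph{anchored} if it lies in $A\cup\{*\}$ or has the form $g(a_1,\dots,a_m)$ with $g\in\Sigma$ and all $a_j\in A\cup\{*\}$.

\begin{defi}[Thin Certificate]\label{def:thin}
A certificate is \emph{$\omega$-thin} if it has at most $\omega$ entries and there is a pair $(S,A)$ of width at most $\omega$, with all members of $S$ irreducible, such that:
\begin{enumerate}
\item $(t\sigma)\da\in A$ for all $t\in st(\C)$;
\item the entries, and the instantiated premises used in (C3), are anchored;
\item in each run used in (C4), the first and last payloads are in $A$. The slots of its templates and of its instantiated principal premises are in $A\cup\{*\}$. Every other premise that is not a variable of $s$ has an anchored instance.
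\end{enumerate}
\end{defi}

Neither the size of $S$ nor the length of the runs is bounded.

\subsection{Existence of Thin Certificates}\label{sec:thin}

Fix a solution $\sigma$, which we may take to be normalized, and write $[t]=(t\sigma)\da$. Let $B$ consist of the terms $[t]$ for $t\in st(\C)$ and the subterms of the irreducible ground right-hand sides of $R$. Let $N$ consist of the members of $B$ and their arguments. Both sets have size $O(|\C|)$.

For $i=1,\dots,n$ in turn, evaluate a recipe for $X_i\sigma$ from the leaves upwards and record the normal forms obtained, omitting repetitions. This gives distinct irreducible terms $d_1,d_2,\dots$. The \emph{level} of $d_k$ is the stage $i$ at which it was recorded. Each $d_k$ was \emph{produced} in one of four ways:
\begin{itemize}
\item as an unrestricted name;
\item as $[t]$ with $t\in T_i$, where $i$ is its level;
\item by \emph{composition}, as a public symbol applied to earlier terms;
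\item as $r\theta$, for a public rule $l\to r$ whose premises under $\theta$ are earlier terms.
\end{itemize}
Here and below, \emph{earlier} refers to this sequence. The term $X_i\sigma$ occurs in it with level at most $i$.

\begin{lem}\label{lem:origin}
Every strict subterm of $d_k$ is in $B$ or is an earlier term. If $d_k$ is produced by a subterm rule, then $d_k\in B$.
\end{lem}

\begin{proof}
For all three kinds of rule, a strict subterm of $r\theta$ is a subterm of an argument of $l\theta$ or of a ground right-hand side. By induction on $t\in st(\C)$, every subterm of $[t]$ is therefore in $B$ or is a subterm of $X_j\sigma$ for some $X_j\in\Var(t)$.

Now use induction on $k$. If $d_k$ is produced as $[t]$ with $t\in T_i$, then the terms $X_j\sigma$ just mentioned have $j<i$, so they are earlier. In the other cases, a strict subterm of $d_k$ is in $B$ or is a subterm of an earlier term. Either way the induction hypothesis applies. For a subterm rule, the same reasoning applies to $d_k$ itself. Since $d_k$ is not an earlier term, it is in $B$.
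\end{proof}

We next select polynomially many steps that can stand in for all the others. Put $\bar u=u$ if $u\in N$, and $\bar u=*$ otherwise.

\begin{defi}[Types and Key Instances]
The \emph{state} of an envelope $g(t,u_2,\dots,u_m)$ is $(g,\bar u_2,\dots,\bar u_m)$. Let $d_k\notin B$.
\begin{itemize}
\item If $d_k=g(u_1,\dots,u_m)$ is produced by a transfer rule, the \emph{type} of $k$ is $g(\bar u_1,\dots,\bar u_m)$.
\item If $d_k$ is produced by a peeling rule, the \emph{type} of $k$ consists of the rule, the state of the instantiated principal premise, and the state of $d_k$.
\end{itemize}
An index $k$ is \emph{key} if $d_k\in B$ or if $k$ is the least index of its type. The \emph{key instances} are the rule instances used at key indices, together with one root step $f([t_1],\dots,[t_m])\to[t]$ for each $t=f(t_1,\dots,t_m)\in st(\C)$ for which the left side is reducible.

Let $O$ consist of $B$ and all terms $l'\theta$, where $l\theta\to r\theta$ is a key instance and $l'$ is a strict subterm of $l$.
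\end{defi}

There are polynomially many types, so $O$ has polynomial size.

\begin{defi}[Tracks]
Let $e\in O\setminus B$ be a term of the sequence produced by a peeling rule. Following principal premises backwards gives its \emph{lineage} $e_0,\dots,e_p=e$. For $j\ge1$, the term $e_j$ is outside $B$ and is produced by a peeling rule with principal premise $e_{j-1}$. The term $e_0$ is in $B$ or is not produced by a peeling rule.

Let $t_j$ be the payload of $e_j$. Then $t_{j-1}$ is an instance of the pattern $s$ of step $j$, and $t_j$ is its subterm at the position of $x$. An \emph{edge} $(v,i)$ leads from a term $v$ to its $i$-th argument. The edges traversed in this way from $t_0$ down to $t_p$ form the \emph{track} of $e$.

Let $A_0$ consist of the members of $O$, their arguments, and the first payload $t_0$ of each lineage. Let $K$ consist of $A_0$ and the sources of all track edges.
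\end{defi}

There are at most $|O|$ tracks. The set $A_0$ has polynomial size and contains $N$ and both ends of every track. So every term on a track is in $K$. By (P3), no source of a track edge is an envelope. All members of $K$ are irreducible.

We now keep $K$, together with a bounded amount of structure below it, and replace everything else by names. A \emph{new name} is an unrestricted name that occurs neither in $\C$ nor in any $d_k$. A different one is taken each time one is called for.

\begin{defi}[Images]\label{def:images}
We fix a term $\gamma(v)$ for each $v\in K$, by induction on the size of $v$.
\begin{itemize}
\item If $v$ is a name, then $\gamma(v)=v$.
\item If $v$ is an envelope outside $O$, then $\gamma(v)$ is a new name.
\item Otherwise $v=f(v_1,\dots,v_m)$ and $\gamma(v)=f(c_1,\dots,c_m)$. Here $c_i=\gamma(v_i)$ if $(v,i)$ is a track edge, and otherwise $c_i$ is a copy of $v_i$ of height $D$.
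\end{itemize}
A \emph{copy of $u$ of height $h$} is made as follows.
\begin{itemize}
\item If $u\in A_0$, it is $\gamma(u)$.
\item Otherwise, if $h=0$ or $u$ is a name or an envelope, it is a new name.
\item Otherwise it is the root symbol of $u$ applied to copies of height $h-1$ of the arguments of $u$.
\end{itemize}
The \emph{images} of $u$ are $\gamma(u)$, if $u\in K$, and all copies of $u$ made in this construction. In particular, the only image of $u\in A_0$ is $\gamma(u)$.
\end{defi}

Define $\sigma'$ by $X_i\sigma'=\gamma(X_i\sigma)$.

\begin{lem}\label{lem:gamma}\leavevmode
\begin{enumerate}
\item Images are irreducible, and images of distinct terms are distinct.
\item Let $l\theta\to r\theta$ be a key instance, and put $y\eta=\gamma(y\theta)$ for each variable $y$. Then $l'\eta=\gamma(l'\theta)$ for every strict subterm $l'$ of $l$. If $r\theta\in B$, then $r\eta=\gamma(r\theta)$.
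\item $(t\sigma')\da=\gamma([t])$ for all $t\in st(\C)$. Hence $\sigma'$ satisfies $\Phi$.
\item Suppose step $j$ of a lineage uses the substitution $\theta$. Then $\gamma(t_{j-1})=s\mu$, where $z\mu$ is an image of $z\theta$ for each $z\in\Var(s)$, and $x\mu=\gamma(t_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Replace each new name by the term for which it was introduced. This maps every image of $u$ to the irreducible term $u$. It also maps redexes to redexes, because the rules contain no names.

(2) If $v=f(v_1,\dots,v_m)\in O$, then all $v_i$ are in $A_0$, so
\begin{equation}\label{eq:hom}
\gamma(v)=f(\gamma(v_1),\dots,\gamma(v_m)).
\end{equation}
The first claim follows by induction on $l'$. It gives the second when $r$ is a subterm of $l$. If $r$ is ground, then all its subterms are in $B$, and \eqref{eq:hom} gives $\gamma(r)=r$. For the other rules, apply \eqref{eq:hom} to $r\theta$.

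(3) Use induction on $t$. Variables and names are immediate. Let $t=f(t_1,\dots,t_m)$. If $f([t_1],\dots,[t_m])$ is irreducible, use \eqref{eq:hom}. Otherwise (2) shows that $f(\gamma([t_1]),\dots,\gamma([t_m]))$ rewrites to $\gamma([t])$. In both cases $\gamma([t])$ is irreducible by (1). Since $\gamma$ is injective, both equations and disequations are preserved.

(4) Let $s'$ be a subterm of $s$. Let $c$ be $\gamma(s'\theta)$ or a copy of $s'\theta$ whose height exceeds the depth of $s'$. We claim that $c$ is an instance of $s'$ in which each variable $z$ is mapped to an image of $z\theta$. This is clear if $s'$ is a variable. Otherwise the root of $s'$ is in $\Sigma\setminus\Env$, by (P3), so $c$ has the same root. The arguments of $c$ again satisfy the hypothesis, since $D$ exceeds the depth of $s$. By (P1), the substitutions obtained for them can be combined. This proves the claim. Apply it to $s'=s$. The edges leading to the position of $x$ are track edges, so $x\mu=\gamma(t_j)$.
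\end{proof}

Let $d=g(u_1,\dots,u_m)$ with $g\in\Sigma$, and suppose that its payload, if it has one, is in $K$. Write $\gamma^*(d)$ for the template obtained by replacing each slot outside $N$ by $*$, and every other argument $u_j$ by $\gamma(u_j)$. For $d\in B$ we have $\gamma^*(d)=\gamma(d)$. For an envelope $d$, the root and slots of $\gamma^*(d)$ depend only on the state of $d$.

We build a list of entries in order of $k$. The index $k$ contributes the following entry, with the level of $d_k$:
\begin{itemize}
\item $\gamma(d_k)$, if $d_k\in B$;
\item the type of $k$ with $\gamma$ applied to its ground arguments, if $k$ is key and $d_k\notin B$ is produced by a transfer rule;
\item $\gamma^*(d_k)$, if $d_k\in O\setminus B$ is produced by a peeling rule.
\end{itemize}
Other indices contribute nothing, so the list has polynomial length.

\begin{lem}\label{lem:cert}
With this list, $\sigma'$ is a certificate. It satisfies conditions 1--3 of Definition~\ref{def:thin} for $A=\gamma(A_0)$.
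\end{lem}

\begin{proof}
Since $X_i\sigma\in B$, the term $X_i\sigma'$ is an entry of level at most $i$. Let $\Gamma_k$ be the closure under $\Cl$ of the entries contributed by indices up to $k$. We prove the following by induction on $k$.
\begin{itemize}
\item[(i)] The entry of $k$, if there is one, satisfies one of (C1)--(C4).
\item[(ii)] Every image of $d_k$ is in $\Gamma_k$.
\item[(iii)] If $d_k$ is not a name, and is in $O$ or starts a lineage, then $\gamma^*(d_k)\in\Gamma_k$.
\end{itemize}

\emph{An observation.} Let $k'\le k$ be a key index at which a transfer or peeling rule is used with the substitution $\theta$. Define an assignment $\eta_{k'}$ by giving $y$ the value $*$ if $y$ is a surface variable with $y\theta\notin N$, and the value $\gamma(y\theta)$ otherwise. We claim:
\begin{itemize}
\item[($\dagger$)] Every premise $l'$ has $l'\eta_{k'}\in\Gamma_{k'-1}$. If $l'$ is not a variable, then $l'\eta_{k'}$ arises from $\gamma^*(l'\theta)$ by replacing some occurrences of $*$ by anchors that lie in $\Gamma_{k'-1}$.
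\end{itemize}
Indeed, $l'\theta$ is in $O$ and is earlier than $d_{k'}$. If $l'$ is a variable, the claim follows from (ii). Otherwise let $l''$ be an argument of $l'$. If $l''$ is a variable with value $*$, then $l''\theta$ is a slot outside $N$, and $\gamma^*(l'\theta)$ also has $*$ there. If not, then no variable in $l''$ has value $*$, by the definition of surface variables. So $l''\eta_{k'}=\gamma(l''\theta)$ by Lemma~\ref{lem:gamma}(2). At this place $\gamma^*(l'\theta)$ has the same term or has $*$. In the latter case $l''\theta\notin N$, so $l''\theta$ is earlier than $l'\theta$ by Lemma~\ref{lem:origin}, and $\gamma(l''\theta)\in\Gamma_{k'-1}$ by (ii). Finally, $\gamma^*(l'\theta)\in\Gamma_{k'-1}$ by (iii). This proves ($\dagger$).

By Lemma~\ref{lem:origin}, the following four cases are exhaustive.

\smallskip
\emph{Case 1: $d_k\in B$.} Its only image is the entry $\gamma(d_k)$, so (ii) and (iii) hold. If $d_k$ is produced as an unrestricted name or by composition, then (C2) holds, using \eqref{eq:hom} and (ii). If it is produced as $[t]$, then (C1) holds by Lemma~\ref{lem:gamma}(3). If it is produced by a rule, then (C3) holds by Lemma~\ref{lem:gamma}(2) and (ii).

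\smallskip
\emph{Case 2: $d_k\notin B$ is an unrestricted name.} There is no entry, and all images of $d_k$ are unrestricted names.

\smallskip
\emph{Case 3: $d_k=g(u_1,\dots,u_m)\notin B$ is produced by composition or by a transfer rule.} If $k$ contributes an entry, that entry is $r\eta_k$, and (C3) holds by ($\dagger$).

For (ii) and (iii) it suffices to show that $g(c_1,\dots,c_m)\in\Gamma_k$ whenever, for each $j$, either $c_j$ is an image of $u_j$, or $c_j=*$ and $u_j\notin N$. Any image of $d_k$ not of this form is a new name. For a composition, all $u_j$ are earlier terms, so we start from $g(*,\dots,*)$ and use (ii). For a transfer rule, we start from the entry of the least index with the same type as $k$. Where $u_j\in N$, this entry has $\gamma(u_j)$, which is the only image of $u_j$. Elsewhere it has $*$. There $u_j$ is earlier by Lemma~\ref{lem:origin}, so (ii) allows us to insert any image of $u_j$.

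\smallskip
\emph{Case 4: $d_k\notin B$ is produced by a peeling rule.} Then $d_k$ is an envelope and does not start a lineage. If $d_k\notin O$, there is no entry and all its images are new names. Suppose that $d_k\in O$, with lineage $e_0,\dots,e_p$. We show that
\[ \gamma^*(e_0),\ \dots,\ \gamma^*(e_p) \]
is a run over the entries preceding that of $k$. The first template is in $\Gamma_{k-1}$ by (iii).

For step $j$, let $k'\le k$ be the least index with the same type as the index of $e_j$. Both indices use the same rule. Let $\eta$ agree with the substitution $\mu$ of Lemma~\ref{lem:gamma}(4) on $\Var(s)$, and with $\eta_{k'}$ on the other variables. We check the premises under $\eta$.
\begin{itemize}
\item A premise that is a variable of $s$ becomes an image of a term earlier than $e_j$. It is in $\Gamma_{k-1}$ by (ii).
\item By (P2), the remaining non-principal premises contain no variable of $s$. Their instances are in $\Gamma_{k-1}$ by ($\dagger$).
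\item The principal premise gets the payload $\gamma(t_{j-1})$. By (P2), its slots are the same as under $\eta_{k'}$. The principal premise used at $k'$ has the same state as $e_{j-1}$. So by ($\dagger$), these slots arise from those of $\gamma^*(e_{j-1})$ in the required way.
\end{itemize}
The template $r\eta$ has the payload $\gamma(t_j)$ and the slots of $r\eta_{k'}$. Since $d_{k'}$ and $e_j$ have the same state, $r\eta=\gamma^*(e_j)$.

This proves (i) and (iii). The only image of $d_k$ is $\gamma(d_k)$. It arises from $\gamma^*(d_k)$ by inserting images of slots outside $N$. These slots are earlier terms by Lemma~\ref{lem:origin}, so (ii) follows.

\smallskip
It remains to check conditions 1--3. Condition 1 is Lemma~\ref{lem:gamma}(3). The entries are anchored by construction. Apart from the pattern $s$ and its variables in runs, all premises were instantiated from key instances, using only $*$ and members of $\gamma(O)$. The slots of $\gamma^*(e_j)$ lie in $\gamma(N)\cup\{*\}$, and $t_0,t_p\in A_0$.
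\end{proof}

\begin{lem}\label{lem:width}
Let $S$ be the set of subterms of members of $\gamma(K)$, and let $A=\gamma(A_0)$. Then $(S,A)$ has polynomial width. If $R$ has no peeling rule, then $S$ has polynomial size.
\end{lem}

\begin{proof}
For $v\in K$, let $P(v)$ consist of $\gamma(v)$ and the copies made in defining it. This includes copies within copies, but we do not unfold the definition of any other $\gamma(u)$. The size of $P(v)$ is bounded by a constant, and $S=\bigcup_{v\in K}P(v)$. Without peeling rules we have $K=A_0$, which gives the second claim.

Order $K$ by non-decreasing size. In \emph{round $v$}, list the members of $P(v)$ that are not yet listed, arguments first. Each argument of a term listed in round $v$ is either a copy in $P(v)$, or $\gamma(u)$ for a track edge from $v$ to $u$. So we obtain a listing of $S$. It has two properties.
\begin{itemize}
\item The members of $P(v)$ are images of subterms of $v$. By Lemma~\ref{lem:gamma}(1), each $\gamma(u)$ is therefore listed exactly in round $u$.
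\item A new name introduced in defining $\gamma(u)$ occurs in a member of $P(v)$ only if $u$ is a subterm of $v$. So it occurs in no term listed before round $u$.
\end{itemize}

Let $U$ be the set of terms obtained from a $\Sigma$-term of depth at most $D$ by replacing its variables with anchors. It contains $A$ and has polynomial size.

Consider a point in round $v$ and a live term $c\notin U$. Only a constant number of terms are arguments of terms listed in round $v$. So assume that $c$ is an argument of a term listed in a later round $v'$. A copy in $P(v')$ that lies outside $U$ contains a new name introduced for $v'$, and has therefore not been listed yet. Hence $c=\gamma(u)$ for a track edge from $v'$ to $u$, where round $u$ is not later than round $v$. Sizes strictly decrease along a track, so each track contains at most one such edge. The number of live terms is thus at most $|U|+|O|$ plus a constant.
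\end{proof}

Lemmas~\ref{lem:gamma}, \ref{lem:cert} and~\ref{lem:width} give the structural result behind the decision procedure.

\begin{thm}\label{thm:thin}
Let $R$ be peeling. If $\C$ has a solution, then it has an $\omega$-thin certificate, for a bound $\omega$ that is computable from $R$ and $|\C|$ and is polynomial in $|\C|$ for fixed $R$. In particular, $\C$ has a solution whose term graph has pathwidth at most $\omega$.
\end{thm}

\subsection{Searching for a Thin Certificate}

\begin{lem}\label{lem:search}
There is a nondeterministic procedure that, given $\C$ and $\omega$, accepts if $\C$ has an $\omega$-thin certificate, and accepts only if $\C$ has a certificate. Its space is bounded by a computable function of $R$, $\C$ and $\omega$, and is polynomial in $|\C|+\omega$ for fixed $R$.
\end{lem}

\begin{proof}
The procedure guesses identifiers for at most $\omega$ anchors. It guesses at most $\omega$ entries, written as anchored templates over these identifiers, with their levels and the clause (C1)--(C4) that each will satisfy. It then generates a set $S$ one term at a time. Each identifier is given to exactly one term, at the moment that term is generated.

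\smallskip
\emph{Memory.} At most $2\omega+1$ generated terms are \emph{active}. A new term starts out active. Any term other than an anchor may be deactivated, permanently. The procedure stores the part of the term graph within distance $D$ below the active terms, which we call the \emph{window}. It also stores a table of the tuples $(f,u_1,\dots,u_m)$ such that $f(u_1,\dots,u_m)$ has been generated and all $u_j$ are still active. Names of $\C$ are treated as constants in this table. The window and the table have polynomial size.

\smallskip
\emph{Generating a term.} The next term is either an unrestricted name that is outside $\C$ and has not been used before, or a term $f(u_1,\dots,u_m)$ with active arguments whose tuple is not in the table. In the first case the name itself need not be stored. No term is generated twice, so two vertices denote the same term only if they are the same vertex. Matching a side of a rule against an active term can therefore be decided in the window, even for non-linear rules. The procedure rejects if the new term is a redex.

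\smallskip
\emph{Ranks.} The \emph{rank} of a template is the least $k\ge0$ such that it lies in $\Cl(L_k)$, or $\infty$ if there is none. The template $*$ and the unrestricted names have rank $0$. A restricted name is in $\Cl(L_k)$ iff it is in $L_k$. A template $g(a_1,\dots,a_m)$ is in $\Cl(L_k)$ iff there is a template $g(b_1,\dots,b_m)$, either in $L_k$ or equal to $g(*,\dots,*)$ with $g$ public, such that for each $j$
\[ b_j=a_j,\qquad\text{or}\qquad b_j=*\ \text{ and }\ a_j\in\Cl(L_k). \]
So the rank of a new term is determined by its root, the ranks of its arguments, and the identifiers carried by it and its arguments. The rank is stored with each vertex of the window.

\smallskip
\emph{Runs.} For each entry $\pi_k$ of kind (C4), the procedure follows a run backwards. It starts once the payload of $\pi_k$ has been generated. It holds one template of the run, as a root symbol, an active payload, and a tuple of identifiers and $*$ for the slots. To move back one step, it guesses a public peeling rule and the previous template, with an active payload, and checks their root symbols.

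By (P2), the remaining conditions on the step fall into two parts with no variable in common.
\begin{itemize}
\item The previous payload must match $s$, with the current payload at the position of $x$, and the variables of $s$ that are premises must have values of rank less than $k$. This is checked at once in the window.
\item The conditions on the slots and on the other premises depend only on $k$, the rule and the two tuples of slots. The procedure adds these data to a set of \emph{obligations}. There are polynomially many possible obligations.
\end{itemize}

\smallskip
\emph{Final checks.} When all identifiers have been used, the procedure may stop generating. All anchors are then active, so anchored templates can be compared, matched against rules and ranked. It checks the following.
\begin{itemize}
\item The template held for the run of $\pi_k$ is anchored and has rank less than $k$.
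\item Each obligation is met by some assignment of the variables outside $s$ that respects condition~3 of Definition~\ref{def:thin}.
\item For guessed anchors $a_t$, $t\in st(\C)$, we have $a_t=t$ when $t$ is a name. For $t=f(t_1,\dots,t_m)$, the term $f(a_{t_1},\dots,a_{t_m})$ equals $a_t$ or rewrites to it at the root. Since anchors are irreducible, $a_t=(t\sigma)\da$ for the substitution given by $X_i\sigma=a_{X_i}$.
\item These values satisfy $\Phi$, each $a_{X_i}$ is an entry of level at most $i$, and the entries of kinds (C1)--(C3) are correct, with anchored premises in (C3).
\end{itemize}

An accepting computation describes a certificate. Conversely, given an $\omega$-thin certificate, the procedure can follow a listing of width at most $\omega$. It keeps active the live terms and the current payload of each of the at most $\omega$ runs. It takes a backward step as soon as the previous payload has been generated. This is possible because each payload of a run is a subterm of the one before it. By optimal reduction, the checks on the anchors $a_t$ succeed, and so do all the others.
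\end{proof}

\begin{thm}\label{thm:main}
Reachability, with equations and disequations and with private symbols, is decidable for peeling TRSs, even when the TRS is part of the input. For each fixed peeling TRS it is in PSPACE. For each fixed peeling TRS with only subterm and transfer rules it is in NP.
\end{thm}

\begin{proof}
Run the procedure of Lemma~\ref{lem:search} with the bound $\omega$ of Theorem~\ref{thm:thin}. By that theorem and Lemma~\ref{lem:sound}, it accepts iff $\C$ has a solution. Its space is computably bounded, so acceptance is decidable. For fixed $R$, Savitch's theorem gives membership in PSPACE. Without peeling rules there are no runs, and $S$ has polynomial size by Lemma~\ref{lem:width}. The accepting computation then takes polynomial time.
\end{proof}

\begin{cor}
For finite protocols with else branches, secrecy is decidable in polynomial space modulo the theories of Examples~\ref{ex:three} and~\ref{ex:td}, taken separately or together.
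\end{cor}

\subsection{A Matching Lower Bound}

\begin{thm}\label{thm:hard}
Reachability modulo $R_{\op{aut}}$ is PSPACE-complete, even without disequations.
\end{thm}

\begin{proof}
It is PSPACE-hard to decide whether finite automata $\mathcal A_1,\dots,\mathcal A_m$ over $\{a,b\}$ accept a common word~\cite{Koz77}. Using $\varepsilon$-moves, assume that $\mathcal A_j$ has one initial state $p_j$ and one final state $q_j$. Take all states to be distinct restricted names.

Let $T_1=\emptyset$. Let $T_2=\dots=T_{m+1}$ consist of the terms $g(X_1,p_j)$ and a term $t_w(q,q')$ for each transition from $q$ to $q'$ with label $w$. Require $X_{j+1}=g(0,q_j)$ for $1\le j\le m$.

Since $g$ and the $t_w$ are private, the deducible normal forms with root $g$ are those reached from some $g(X_1\sigma,p_j)$ by following transitions. So $g(0,q_j)$ is deducible iff $X_1\sigma=_R u(0)$ for a word $u$ accepted by $\mathcal A_j$. Every term $u(0)$ is deducible from $T_1$.
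\end{proof}

\begin{rem}
Let $\mathcal A_j$ accept the words $a^k$ for which $k+1$ is divisible by the $j$-th prime. Then $|\C|$ is polynomial in $m$, while every solution has at least $2^m$ distinct subterms. So pathwidth cannot be replaced by size in Theorem~\ref{thm:thin}.
\end{rem}

\section{Relation to Existing Notions and Results}\label{sec:rel}

\subsection{Contracting Systems}

The contracting systems of~\cite{BDEMR26} must contain projecting rules that give access to the variables below a removed symbol. Peeling systems need no such rules, and limit instead the number of arguments into which a rule descends. Neither class contains the other. Malleable encryption and trap-door commitment are not contracting, and the theory of addition is contracting but lacks the finite variant property~\cite{BDEMR26}. Our proofs use none of the decidability results of that paper. The next theorem shows that projecting rules do not suffice against an active attacker.

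\begin{thm}\label{thm:contracting}
Reachability is undecidable for the class of strictly contracting convergent TRSs, even if they are optimally reducing and all symbols are public.
\end{thm}

\begin{proof}
With the notation of Theorem~\ref{thm:undec}, but with all symbols public, take the rules
\[ \op{next}_i(h(\alpha_i(x),\beta_i(y),z))\to h(x,y,z),\qquad \op{pa}(a(x))\to x,\qquad \op{pb}(b(x))\to x. \]
As before, the system is convergent and optimally reducing. The term $h(x,y,z)$ has depth $1$ and is obtained from the premise by repeatedly erasing a symbol $a$ or $b$ directly above a variable. The last two rules are the projecting rules that these erasures require. Every rule decreases depth, so the system is strictly contracting.

Let $k$ be a restricted name, $T_1=\emptyset$ and $T_2=\{h(Z,Z,k)\}$, and require $X_2=h(0,0,k)$. The normal form of $Z\sigma$ does not contain $k$. Consider the following property of a term: every occurrence of $k$ in it is the third argument of a subterm $h(p,q,k)$ with $Z\sigma=_R\alpha(u)(p)=\beta(u)(q)$ for some $u$. The normal form of $h(Z,Z,k)\sigma$ has this property, and composition and all three forms of rule preserve it. So every deducible normal form has it. Hence $h(0,0,k)$ is deducible only if $Z\sigma=_R\alpha(u)(0)=\beta(u)(0)$ for some $u$. The converse is immediate.
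\end{proof}

\subsection{Trace Equivalence}

The active counterpart of static equivalence is trace equivalence. We use the applied pi calculus~\cite{AF01} without replication, where every ground term is a message. A process $P$ is \emph{trace included} in $Q$ if $Q$ can perform every sequence of observable actions of $P$, with the same input recipes, and reach a statically equivalent frame. Two frames are statically equivalent if the same pairs of recipes have equal values in both. Trace equivalence is inclusion in both directions. It is decidable for constructor-destructor subterm convergent systems, in the semantics of~\cite{CKR24}.

\begin{thm}\label{thm:equiv}
Trace equivalence of finite processes with else branches is undecidable modulo the fixed peeling system $R_{\op{aut}}$, with the private symbols of Example~\ref{ex:aut}.
\end{thm}

\begin{proof}
The PCP remains undecidable when both morphisms $\alpha,\beta$ are injective~\cite{Ruo85}. A block code lets us assume that they map into $\{a,b\}^*$. Choose $m\ge2$ at least as large as all $|\alpha_i|$ and $|\beta_i|$. Take restricted names $q$ and $q_{i,j}$ for $0<j<m$, and put $q_{i,0}=q_{i,m}=q$.

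The \emph{table} of $\alpha$ has, for each $i$ and each $1\le j\le m$, the term $t_w(q_{i,j-1},q_{i,j})$. Here $w$ is the $j$-th letter of $\alpha_i$, or $\varepsilon$ if $j>|\alpha_i|$. These terms are pairwise distinct, and they describe one cycle through $q$ for each $i$. The table of $\beta$ is defined in the same way.

Consider two processes on one public channel. Each receives $X_1$, outputs $g(X_1,q)$, outputs a table in the order of the pairs $(i,j)$, and receives $X_2$.
\begin{itemize}
\item $P$ uses the table of $\alpha$. It finally outputs $0$ if $X_1\ne0$ and $X_2=g(0,q)$.
\item $Q$ uses the table of $\beta$. It finally outputs $0$ if $X_2\ne g(0,q)$.
\end{itemize}
The first input has the same normal form $z$ in both processes.

We claim that, before the last output, the normal form of a recipe in the frame of $P$ determines the recipe. Use induction on the normal form. If it is a name or has a public root, then the recipe has the same root and no rewriting occurred there, so the induction hypothesis applies to the arguments. If its root is some $t_w$, then the recipe is the reference to that term of the table.

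If its root is $g$, then the recipe applies $\op{step}$ repeatedly to the first output and to terms of the table, along a path from $q$. This path consists of complete cycles, spelling a word $u$ of indices, followed by the first $j<m$ edges of a cycle $i$. The normal form is $g(z',q_{i,j})$, where $z=\alpha(u)(w(z'))$ and $w$ is the word read on those $j$ edges. The name $q_{i,j}$ determines the incomplete cycle, and hence $w$. The term $z'$ then determines $\alpha(u)$, and injectivity determines $u$. This proves the claim.

The same argument applies to $Q$. In both frames, therefore, only identical recipes have equal values. The frames are statically equivalent at every stage, and remain so if both processes output $0$.

So $P$ fails to be trace included in $Q$ exactly when $z\ne0$ and one recipe for $X_2$ has the value $g(0,q)$ in both frames. By the description above, such a recipe follows complete cycles, spelling a word $u$ with $z=\alpha(u)(0)=\beta(u)(0)$. Hence inclusion fails iff the PCP instance has a solution.

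Finally, the choice $P+Q$ can be encoded by letting $P$ and $Q$ compete for one message on a private channel. Then $P+Q$ is trace equivalent to $Q$ iff $P$ is trace included in $Q$.
\end{proof}

The frames compared in this reduction are always statically equivalent. The undecidability comes from evaluating one recipe in two frames.

\subsection{Earlier Methods}

The closest earlier results are those of Baudet~\cite{Bau05} on subterm convergent theories, of Chevalier, K\"usters, Rusinowitch and Turuani~\cite{CKRT05} on the prefix property, and of Bernat and Comon-Lundh~\cite{BC06} and Bursuc, Comon-Lundh and Delaune~\cite{BCD14} on blind signatures. Chevalier and Kourjieh~\cite{CK09} give a criterion that requires a saturation of the attacker's rules to terminate. Some of these works obtain better complexity bounds for their theories, or treat operators such as exclusive or that are outside our class. We do not claim that the peeling systems contain every theory meeting their criteria. Malleable encryption and trap-door commitment were treated individually, for a passive attacker, by Ciob\^ac\u{a}, Delaune and Kremer~\cite{CDK12}.

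Three ingredients of our proof have earlier sources. Replacing the irrelevant parts of an attack by atoms, with a statement like Lemma~\ref{lem:origin}, goes back to~\cite{RT03}. Templates are a restricted form of the deduction facts with side conditions of~\cite{CDK12}. The search in Lemma~\ref{lem:search} follows the usual automata method for graphs of bounded width~\cite{Cou90}, and its table resembles the streaming congruence closure of~\cite{MMV19}. The step specific to this paper is the reduction of an arbitrary attack to polynomially many tracks in Section~\ref{sec:thin}.

\section{Conclusions and Future Work}\label{sec:concl}

For peeling systems, a protocol with a bounded number of sessions that has a reachability attack has one of small pathwidth. This gives a single decision procedure for the subterm convergent theories and for four standard theories beyond them. The PSPACE bound is attained, and the result survives neither the five relaxations of Theorem~\ref{thm:undec} nor the passage to trace equivalence with else branches.

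We have not shown that condition (P3) or optimal reduction is necessary. Without (P3), a track can pass through envelopes that need tracks of their own, and our count of tracks fails. The class also leaves out addition, homomorphic encryption, and re-encryption with accumulating randomness. Theorem~\ref{thm:undec}(a) shows that their deeper right-hand sides cannot be admitted without some further restriction. Finally, the proof of Theorem~\ref{thm:equiv} uses a disequality test in an essential way. We do not know whether equivalence of constraint systems without disequations, in the sense of~\cite{Bau05}, is decidable for all peeling systems.

\end{document}
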